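\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{An Eigenvalue-Counting Proof\\ of the Bukh--Cox Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bukh--Cox bound limits how well $n>d$ lines can be packed in $d$
dimensions. It rests on an upper bound for the sum of the absolute inner
products in a tight frame. Earlier proofs of this upper bound separate the
lengths of the frame vectors from their directions, and then need further
estimates to remove the lengths. We give a shorter proof, over the real and
complex numbers, in which this step never arises. We write down one
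symmetric matrix, observe that it has few positive eigenvalues, and compare
its trace with its Frobenius norm.
\end{abstract}

\section{Introduction}
How far apart can $n$ lines through the origin of $\R^d$ or $\C^d$ be? This
is the \textit{line packing problem}, which is studied both in discrete
geometry \cite{CHS} and in coding and communication \cite{SH}. The classical
obstruction is the Welch bound \cite{Welch}, attained by equiangular tight
frames (see \cite{FM} for a survey). Bukh and Cox \cite{BC} found a stronger
one for the case in which $n$ is only slightly larger than $d$.

To state it, represent the lines by unit vectors $X=\{x_i\}_{i=1}^n$ in
$\C^d$, and measure the packing by its \textit{coherence}
\[
\mu(X):=\max_{i\neq j}|\langle x_i,x_j\rangle|.
\]
If $k:=n-d\geq1$, the Bukh--Cox bound reads
\[
\mu(X)\geq\frac{k^2}{n+n(k-1)\sqrt{k+1}-k^2}.
\]
A short duality argument reduces this to an upper bound on
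$\sum_{i,j}|\langle y_i,y_j\rangle|$ for tight frames $\{y_i\}_{i=1}^n$ in
$\C^k$. That upper bound, Theorem~\ref{thm:main} below, is where the
difficulty lies.

Two kinds of proof have been given. The first majorizes $|t|$ by a quartic
polynomial and uses positive definite kernels. This is the route of Magsino,
Mixon and Parshall \cite{MMP}, whose formulation we follow, and of Glazyrin
\cite{Gla}. In the real case it is also taken by Sivashankar, Tang and
Wakhare \cite{STW}, who repair an argument of K\"onig and
Tomczak-Jaegermann \cite{KTJ} on projection constants. The second kind is
the rank argument of Bukh and Cox, which was streamlined by Der\k{e}gowska
and Lewandowska \cite[Theorem~2.1]{DL}; see \cite{Kob,DL2} for variants. The
proof in \cite{DL} is the simplest we know of, and the closest to ours.

From \cite{BC,DL} we take the plan of bounding a sum of squares from below
by means of a difference of squares and a trace inequality. As there, the
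dimension count for the matrices $y_iy_i^*$ is the one behind Gerzon's bound
\cite{LS}. What we change is the sum of squares. We compare
$|\langle y_i,y_j\rangle|$ with a constant $a$, rather than with
$a\|y_i\|\|y_j\|$, and we use no weights. Tightness then evaluates the
expanded square exactly, so nothing is left to estimate. Two observations
make this possible: the right scaling factor is $(\|y_i\|^2+a)^{1/2}$, and
only positive eigenvalues need to be counted.

Section~\ref{sec:dual} recalls the duality argument, and
Section~\ref{sec:welch} introduces our sum of squares in the easier setting
of the Welch bound. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and
compares the proof with earlier ones. That proof uses nothing from the
preceding sections except notation and the two identities \eqref{eq:tight}.

\section{The Duality Lemma}\label{sec:dual}
We regard a sequence of vectors as the matrix having them as columns. Write
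$N(d,n)$ for the set of $X\in\C^{d\times n}$ whose columns are unit vectors.
For $n\geq k\geq1$, write $T(k,n)$ for the set of $Y\in\C^{k\times n}$ with
$YY^*=\frac nkI$. The columns of such a \textit{tight frame} may have
different lengths, and some may be zero. Given $Y\in T(k,n)$, put
\[
h_{ij}:=|\langle y_i,y_j\rangle|,
\qquad
\|Y^*Y\|_1:=\sum_{i,j}h_{ij}.
\]
Taking the traces of $YY^*$ and $(YY^*)^2$ gives
\begin{equation}\label{eq:tight}
\sum_i h_{ii}=n,
\qquad
\sum_{i,j}h_{ij}^2=\frac{n^2}{k}.
\end{equation}
We call $Y$ an \textit{equiangular tight frame} if every $h_{ii}$ equals $1$
and the $h_{ij}$ with $i\neq j$ are all equal.

The following lemma and its proof are due to Bukh and Cox \cite{BC}; see
also \cite[Lemma~1]{MMP}.

\begin{lemma}\label{lem:dual}
Let $n=d+k$ with $d,k\geq1$. For each $X\in N(d,n)$ there is a
$Y\in T(k,n)$ such that
\[
\mu(X)\big(\|Y^*Y\|_1-n\big)\geq n.
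\]
\end{lemma}

\begin{proof}
The kernel of $X$ has dimension at least $k$, so it contains $k$ orthogonal
vectors of squared length $n/k$. Use them as the columns of $Y^*$. Then
$Y\in T(k,n)$ and
\[
0=\tr(X^*XY^*Y)=n+\sum_{i\neq j}(X^*X)_{ij}(Y^*Y)_{ji}.
\]
The last sum has modulus at most $\mu(X)(\|Y^*Y\|_1-n)$.
\end{proof}

\section{The Welch Bound}\label{sec:welch}
The next estimate is \cite[Theorem~2]{MMP}; in the language of projection
constants it goes back to \cite{KLL}. We arrange its proof so as to show
which step has to be improved.

\begin{thm}\label{thm:welch}
Let $n>k\geq1$ and $a=\sqrt{\frac{n-k}{k(n-1)}}$. Every $Y\in T(k,n)$
satisfies
\[
\|Y^*Y\|_1\leq n+n(n-1)a.
\]
\end{thm}

\begin{proof}
Discarding the terms with $i\neq j$ and applying Cauchy--Schwarz, we find
\begin{equation}\label{eq:diag}
\sum_{i,j}(h_{ij}-a)^2\geq\sum_i(h_{ii}-a)^2\geq\frac{n^2(1-a)^2}{n}.
\end{equation}
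By \eqref{eq:tight}, the left side is $n^2/k-2a\|Y^*Y\|_1+a^2n^2$. Now
substitute $1/k=a^2+(1-a^2)/n$ and solve for $\|Y^*Y\|_1$.
\end{proof}

With $k=n-d$, Lemma~\ref{lem:dual} turns this into $\mu(X)(n-1)a\geq1$,
which is the following statement.

\begin{cor}[Welch]
If $n>d\geq1$ and $X\in N(d,n)$, then
\[
\mu(X)\geq\sqrt{\frac{n-d}{d(n-1)}}.
\]
\end{cor}

\section{Bukh--Cox Bound via Eigenvalue Counting}\label{sec:main}
When $n$ is large, it is wasteful to discard the off-diagonal terms in
\eqref{eq:diag}. We show that the full sum is at least $n^2(1-a)^2/k^2$,
and we take the value of $a$ that corresponds to $k^2$ vectors.

\begin{thm}\label{thm:main}
Let $n\geq k\geq1$. Every $Y\in T(k,n)$ satisfies
\begin{equation}\label{eq:main}
\|Y^*Y\|_1\leq\frac{n^2\big(1+(k-1)\sqrt{k+1}\big)}{k^2}.
\end{equation}
If $Y=[Z|\cdots|Z]$ for an equiangular tight frame $Z\in\C^{k\times k^2}$,
then equality holds.
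\end{thm}

\begin{proof}
Put $m=k^2$ and $a=1/\sqrt{k+1}$, so that
\begin{equation}\label{eq:am}
\frac1k=a^2+\frac{1-a^2}{m}.
\end{equation}
Define a real symmetric $n\times n$ matrix $K$ by
\[
K_{ij}:=\frac{h_{ij}^2-a^2}{s_is_j},
\qquad
s_i:=\sqrt{\|y_i\|^2+a}.
\]
By Cauchy--Schwarz, $h_{ij}+a\leq\|y_i\|\|y_j\|+a\leq s_is_j$, with equality
when $i=j$. Hence
\begin{equation}\label{eq:entries}
K_{ii}=h_{ii}-a,
\qquad
|K_{ij}|\leq|h_{ij}-a|.
\end{equation}
Since $h_{ij}^2=\tr(y_iy_i^*y_jy_j^*)$, every $v\in\R^n$ satisfies
\[
v^\top Kv=\Big\|\sum_i\frac{v_i}{s_i}\,y_iy_i^*\Big\|_F^2
-a^2\Big(\sum_i\frac{v_i}{s_i}\Big)^2.
\]
The Hermitian $k\times k$ matrices have real dimension $m$, so the first
term vanishes on a subspace of codimension at most $m$. There
$v^\top Kv\leq0$, and so $K$ has at most $m$ positive eigenvalues. Their sum
is at least $\tr K=n(1-a)>0$, and the sum of their squares is at most
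$\|K\|_F^2$. Thus Cauchy--Schwarz, \eqref{eq:entries} and \eqref{eq:tight}
give
\begin{align}
\frac{n^2(1-a)^2}{m}\leq\|K\|_F^2
&\leq\sum_{i,j}(h_{ij}-a)^2\nonumber\\
&=\frac{n^2}{k}-2a\|Y^*Y\|_1+a^2n^2.\label{eq:key}
\end{align}
Substituting \eqref{eq:am} and dividing by $2a$, we obtain
\begin{equation}\label{eq:final}
\|Y^*Y\|_1\leq n^2\Big(a+\frac{1-a}{m}\Big).
\end{equation}
This is \eqref{eq:main}, because $(m-1)a=(k-1)\sqrt{k+1}$.

Finally, let $Y=[Z|\cdots|Z]$ be as in the statement. By \eqref{eq:tight}
for $Z$ and \eqref{eq:am}, distinct columns of $Z$ have absolute inner
product $a$. So $n^2/m$ of the $h_{ij}$ equal $1$ and the others equal $a$,
which gives equality in \eqref{eq:final}.
\end{proof}

To see what has been saved, recall that the proof in \cite{DL} applies the
inequality $(\tr A)^2\leq\operatorname{rank}(A)\|A\|_F^2$ to bound
\[
\sum_{i,j}\frac{(h_{ij}-a\|y_i\|\|y_j\|)^2}{\|y_i\|\|y_j\|}
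\]
from below. Besides the steps it shares with ours, it needs the following,
stated in our normalization:
\begin{enumerate}
\item[(i)] a reduction to frames without zero vectors;
\item[(ii)] an argument that subtracting a certain rank-one matrix from the
Gram matrix of the $\|y_i\|^{-3/2}y_iy_i^*$ does not raise its rank;
\item[(iii)] the estimate $\sum_{i,j}h_{ij}^2/(\|y_i\|\|y_j\|)\leq n^2/k$;
\item[(iv)] the estimate $(\sum_i\|y_i\|)^2\leq n^2$;
\item[(v)] the sign condition $a^2\geq(1-a)^2/m$, without which (iv) cannot
be applied.
\end{enumerate}
None of these occurs above. In exchange we use the two-term inequality
$\|y_i\|\|y_j\|+a\leq s_is_j$, and we count positive eigenvalues instead of
nonzero ones. The distinction matters, since $K$ can have rank $m+1$, as it
does for $k=1$ and $Y=[\sqrt2\ \ 0]$. The polynomial proofs
\cite{MMP,Gla,STW} also need (iii), together with a quartic majorant, sign
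conditions on its coefficients, and the positivity of a kernel of degree
four.

Lemma~\ref{lem:dual} and \eqref{eq:final} give
\begin{equation}\label{eq:mu}
\mu(X)\Big(n\Big(a+\frac{1-a}{m}\Big)-1\Big)\geq1,
\end{equation}
and writing this out with $k=n-d$ yields the packing bound.

\begin{cor}[Bukh--Cox]
If $n>d\geq1$ and $X\in N(d,n)$, then
\[
\mu(X)\geq\frac{(n-d)^2}{n+(n^2-nd-n)\sqrt{1+n-d}-(n-d)^2}.
\]
\end{cor}

The real case needs only different constants. If $Y$ is real, the matrices
$y_iy_i^*$ are real symmetric, so the dimension count holds with
$m=k(k+1)/2$. Then \eqref{eq:am} holds with $a=1/\sqrt{k+2}$, and
\eqref{eq:final} becomes
\[
\|Y^*Y\|_1\leq\frac{n^2\big(2+(k-1)\sqrt{k+2}\big)}{k(k+1)}.
\]
Equality holds for copies of an equiangular tight frame of $m$ vectors in
$\R^k$, when one exists. For real $X$, the frame $Y$ in
Lemma~\ref{lem:dual} can be chosen real, so \eqref{eq:mu} holds with these
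values of $m$ and $a$.

The proof also accommodates weights, over either field. Given $w_i>0$ with
$\sum_iw_i^2=n$, take
\[
K_{ij}=\frac{h_{ij}^2-a^2w_i^2w_j^2}{s_is_j},
\qquad
s_i=\sqrt{\|y_i\|^2+aw_i^2}.
\]
As before, $K$ has trace $n(1-a)$ and at most $m$ positive eigenvalues, and
now $|K_{ij}|\leq|h_{ij}-aw_iw_j|$. So \eqref{eq:key} and \eqref{eq:final}
hold with $\sum_{i,j}w_iw_jh_{ij}$ in place of $\|Y^*Y\|_1$. By a formula of
Chalmers and Lewicki \cite{CL} (see \cite[Theorem~1.1]{DL}), the largest
absolute projection constant of a $k$-dimensional normed space is the
supremum of $\frac{k}{n^2}\sum_{i,j}w_iw_jh_{ij}$ over all such $n$, $Y$ and
$w$. It is therefore at most $k(a+(1-a)/m)$. This is the bound stated in
\cite{KTJ} and proved in \cite{DL}; for real planes it is Gr\"unbaum's value
$4/3$.

\end{document}
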